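# A Short Proof of the Linear Limit of Support Vector Machines with Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Keerthi and Lin showed that the Gaussian kernel support vector machine (SVM) with width $\sigma$ and penalty $\tilde C\sigma^2$ tends, as $\sigma^2\to\infty$, to the linear SVM with penalty $\tilde C$. This paper derives their theorem from a Taylor expansion and one sign inequality. Summing the inequality gives convergence of the weights, and reading it term by term gives convergence of the threshold. No compactness argument or stability theorem is needed. Two clauses of the original statement omit an additive offset, which we restore and show to be necessary. The same argument yields the sharp rate $O(\sigma^{-2})$ and extends to non-unique thresholds.

## 1 Introduction

Let $x_1,\dots,x_l\in R^n$ be training vectors with labels $y_i\in\{1,-1\}$. For a feature map $\phi$ and a penalty $C>0$, the SVM classifies by the sign of $f(x)=w^T\phi(x)+b$, where $(w,b)$ solves

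$$\min_{w,b}\quad \frac12 w^Tw+C\sum_{i=1}^l\max\bigl(0,\,1-y_if(x_i)\bigr).\tag{1.1}$$

The optimal $w$ is unique, but the optimal threshold $b$ need not be (Burges and Crisp 2000). By the standard Karush-Kuhn-Tucker (KKT) conditions, $(w,b)$ solves (1.1) if and only if there is a multiplier $\alpha\in R^l$ such that

$$w=\sum_i y_i\alpha_i\phi(x_i),\tag{1.2}$$

$$\sum_i y_i\alpha_i=0,\qquad 0\le\alpha_i\le C\quad\forall i,\tag{1.3}$$

$$\alpha_i>0\ \Rightarrow\ y_if(x_i)\le1,\qquad \alpha_i<C\ \Rightarrow\ y_if(x_i)\ge1\quad\forall i.\tag{1.4}$$

These conditions just say that zero is a subgradient of the convex objective. The linear SVM has $\phi(x)=x$. The Gaussian SVM has

$$\phi(x)^T\phi(x')=K(x,x')=\exp\Bigl(-\frac{\|x-x'\|^2}{2\sigma^2}\Bigr).$$

The main theorem of Keerthi and Lin (2003, Theorem 2) identifies the former as a limit of the latter. Their proof extracts convergent subsequences of dual solutions, bounds the slacks and thresholds, extracts further subsequences, and compares objective values at specially constructed feasible points. Lippert and Rifkin (2006) treat general convex losses and polynomial limits, using epi-convergence and a reformulation in terms of function values. Related limits are known for Gaussian process regression (Barthelmé et al. 2022) and kernel principal components (Alvarez 2026). There are also general bounds for the effect of a kernel perturbation on an SVM (Cortes et al. 2010; Köhler and Christmann 2022). Those of Köhler and Christmann involve the square root of the perturbation and concern problems with no unpenalized threshold.

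Here we compare the KKT conditions of the two SVMs directly, at a fixed $\sigma$. With $C=\tilde C\sigma^2$, the proof consists of three observations:

- The difference of the two decision functions is affine, up to a small error.
- At each training point, this difference is opposite in sign to the difference of the signed, rescaled multipliers. Hence its slope is small.
- If the linear threshold is unique, the difference cannot have the same strict sign at all training points. Hence its constant term is small too.

Section 2 contains the entire proof. Section 3 gives the rate of convergence and treats non-unique thresholds. The appendix holds the details of this refinement and of an example; the main proof does not use it.

## 2 Asymptotic Behavior for Large $\sigma^2$

Fix $\tilde C>0$. For each $\sigma$, let $(w,b)=(w(\sigma^2),b(\sigma^2))$ be any solution of the Gaussian SVM with $C=\tilde C\sigma^2$, with multiplier $\alpha$ and decision function $f$. From now on $\phi$ is the Gaussian feature map. Let $\tilde w,\tilde b,\tilde\alpha,\tilde f$ be the corresponding objects for the linear SVM with penalty $\tilde C$. Put

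$$a=\alpha/\sigma^2 .$$

Then $(a,f)$ and $(\tilde\alpha,\tilde f)$ both satisfy (1.3) and (1.4) with the same bound $\tilde C$. We assume nothing about class sizes or repeated training vectors. Constants in $O(\cdot)$ depend only on the training set, $\tilde C$, and a bound on $\|x\|$.

Like Keerthi and Lin, we begin by expanding the kernel. Since $|e^{-t}-1+t|\le t^2/2$ for $t\ge0$,

$$\sigma^2K(x_i,x)=\Bigl(\sigma^2-\frac{\|x\|^2}2\Bigr)+x_i^Tx-\frac{\|x_i\|^2}2+O(\sigma^{-2}).$$

Multiply by $y_ia_i$ and sum. By (1.3), the bracket drops out and the $a_i$ are bounded. So

$$w^T\phi(x)=\sum_i y_ia_i\,x_i^Tx+d(\sigma^2)+O(\sigma^{-2}),\qquad d(\sigma^2)\equiv-\frac12\sum_i y_ia_i\|x_i\|^2.\tag{2.1}$$

**Theorem 1** *As $\sigma^2\to\infty$, for every $x$,*

$$w(\sigma^2)^T\phi(x)-d(\sigma^2)\to\tilde w^Tx.$$

*If the optimal $\tilde b$ is unique, then also $b(\sigma^2)+d(\sigma^2)\to\tilde b$, and consequently:*

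1. *$w(\sigma^2)^T\phi(x)+b(\sigma^2)\to\tilde w^Tx+\tilde b$ for every $x$;*
2. *if $\tilde w^Tx+\tilde b\ne0$, the two SVMs give $x$ the same label for all sufficiently large $\sigma^2$.*

**Proof.** Define

$$g=f-\tilde f,\qquad \delta_i=y_i(a_i-\tilde\alpha_i),\qquad v=\sum_i\delta_ix_i,\qquad c=b+d(\sigma^2)-\tilde b.$$

By (1.3), $\sum_i\delta_i=0$ and $|\delta_i|\le\tilde C$. Since $\sum_iy_ia_ix_i=\tilde w+v$, (2.1) gives

$$g(x)=v^Tx+c+O(\sigma^{-2}).\tag{2.2}$$

It suffices to show that $v\to0$, and that $c\to0$ when $\tilde b$ is unique.

If $a_i>\tilde\alpha_i$, then $a_i>0$ and $\tilde\alpha_i<\tilde C$, so (1.4) gives $y_if(x_i)\le1\le y_i\tilde f(x_i)$. If $a_i<\tilde\alpha_i$, the same holds with $f$ and $\tilde f$ exchanged. Hence

$$\delta_i\,g(x_i)\le0\qquad\forall i.\tag{2.3}$$

*The weights.* Sum (2.3), using (2.2) and $\sum_i\delta_i=0$:

$$0\ge\sum_i\delta_i\,g(x_i)=\|v\|^2+O(\sigma^{-2}).$$

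Thus $v\to0$.

*The threshold.* Let $\tilde b$ be unique. We now have $g(x_i)=c+o(1)$ for all $i$, so $c\to0$ will follow from

$$\min_i g(x_i)\le0\le\max_i g(x_i).\tag{2.4}$$

Suppose instead that the $g(x_i)$ are all positive or all negative. By (2.3), the $\delta_i$ are all $\le0$ or all $\ge0$. They sum to zero, so $a=\tilde\alpha$. Let $t\ne0$ be the value $g(x_i)$ closest to zero. For each $i$, the number $\tilde f(x_i)+t$ lies between $\tilde f(x_i)$ and $f(x_i)$. Both of these satisfy (1.4) with multiplier $\tilde\alpha_i$ and bound $\tilde C$, so it does too. Therefore $(\tilde w,\tilde b+t)$ also solves the linear SVM, contradicting uniqueness. □

**Remark 2.1** Items 1 and 2 are exactly the conclusions of Keerthi and Lin. Their statement prints the two preceding limits without $d(\sigma^2)$, although this offset appears in their proof, in their equations (A.10) and (A.15). By Theorem 1, the printed limits hold precisely when $d(\sigma^2)\to0$, and this can fail. Take

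$$n=1,\qquad\tilde C=1,\qquad y_i=1\text{ at }2,3,4,5,\qquad y_i=-1\text{ at }-1,0.\tag{2.5}$$

This problem meets all their assumptions. Appendix A.2 shows that $(\tilde w,\tilde b)=(1,-1)$, whereas $w(\sigma^2)^T\phi(x)\to x-1$ and $b(\sigma^2)=0$ for all large $\sigma^2$. The offset cancels in the decision function, so their conclusions about model selection are unaffected.

**Remark 2.2** The offset reflects the choice of origin in feature space. Replacing $\phi(x)$ by $\phi(x)-\phi(0)$ in (1.1) leaves $w$ and $f$ unchanged and adds $w^T\phi(0)$ to $b$. By (2.1), $w^T\phi(0)=d(\sigma^2)+O(\sigma^{-2})$. With this origin, Theorem 1 gives every clause of the original statement as printed.

**Remark 2.3** Summing an inequality such as (2.3) is the classical monotonicity argument for variational inequalities (Kinderlehrer and Stampacchia 1980). The sum says nothing about the threshold, because $c$ cancels from it. The point of the proof above is that the individual terms, before summation, control the threshold as well.

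## 3 A Sharp Rate of Convergence

When $\tilde b$ is not unique, the shift by $t$ in the last proof no longer gives a contradiction. Instead it produces an optimal threshold for which (2.4) holds. Also, summing (2.3) with better weights improves the estimate $v=O(\sigma^{-1})$ obtained above. Together these give the following result.

**Theorem 2** *Let $X\subset R^n$ be bounded. There is a constant $M$, depending only on the training set, $\tilde C$ and $X$, such that for every $\sigma>0$,*

$$\sup_{x\in X}\bigl|w(\sigma^2)^T\phi(x)-d(\sigma^2)-\tilde w^Tx\bigr|\le M/\sigma^2.\tag{3.1}$$

*Moreover, for every optimal $b(\sigma^2)$ there is an optimal $\tilde b$, and for every optimal $\tilde b$ there is an optimal $b(\sigma^2)$, such that*

$$\sup_{x\in X}|f(x)-\tilde f(x)|\le M/\sigma^2.\tag{3.2}$$

Appendix A.3 gives the proof. The order $\sigma^{-2}$ cannot be improved: for problem (2.5), equation (A.1) gives $f(3)-\tilde f(3)=-3\sigma^{-2}+O(\sigma^{-4})$.

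If both classes are present, the optimal thresholds of each SVM form a compact interval. By Theorem 2, the endpoints of the Gaussian interval, shifted by $d(\sigma^2)$, are within $O(\sigma^{-2})$ of those of the linear interval. *So if both SVMs use the midpoint of their interval, the decision functions converge without any uniqueness assumption.*

## A Appendix

### A.1 An auxiliary lemma

The next lemma is the familiar Carathéodory reduction. It is closely related to the error bounds for polyhedral systems of Hoffman (1952) and Robinson (1981).

**Lemma 1** *There is a constant $M_0$, depending only on $x_1,\dots,x_l$, with the following property. If $\sum_i\delta_i=0$ and $\sum_i\delta_ix_i=v$, then there is $\eta\in R^l$ such that*

1. *$\sum_i\eta_i=0$ and $\sum_i\eta_ix_i=v$;*
2. *$\eta_i\delta_i>0$ whenever $\eta_i\ne0$;*
3. *$\sum_i|\eta_i|\le M_0\|v\|$.*

**Proof.** The vector $\delta$ itself satisfies 1 and 2. Among all vectors that do, choose $\eta$ with support $S$ of least size. If $S$ is empty, we are done.

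Otherwise the vectors $(1,x_i)$, $i\in S$, are linearly independent. If they were not, we could move $\eta$ along a linear dependence until one of its coordinates in $S$ first reached zero. This would preserve 1 and 2 and shrink the support.

Hence $(\eta_i)_{i\in S}$ is the image of $(0,v)$ under a left inverse of the matrix with columns $(1,x_i)$, $i\in S$. Fixing one left inverse for each of the finitely many possible sets $S$ gives 3. □

### A.2 Solutions of problem (2.5)

For the linear SVM, take $\tilde\alpha_i=1/2$ at the points $0$ and $2$, and zero elsewhere. Then (1.2)–(1.4) hold with $\tilde f(x)=x-1$. The total hinge loss is zero, and any change of threshold creates a positive loss at $0$ or at $2$. So $\tilde b=-1$ is unique.

For the Gaussian SVM, take $b=0$, and let $\alpha_i=A\equiv(1-e^{-2/\sigma^2})^{-1}$ at the points $0$ and $2$, and zero elsewhere. Define $w$ by (1.2). With $s=x-1$,

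$$f(x)=A\bigl(K(2,x)-K(0,x)\bigr)=e^{(1-s^2)/(2\sigma^2)}\,\frac{\sinh(s/\sigma^2)}{\sinh(1/\sigma^2)}=s+\frac{s(1-s^2)}{2\sigma^2}+O(\sigma^{-4})\tag{A.1}$$

as $\sigma^2\to\infty$. We have $f(2)=1$ and $f(0)=-1$ exactly. At the other training points, $y_if(x_i)\to|x_i-1|\ge2$. Also $A/\sigma^2\to1/2$, so $0<A<C$ for large $\sigma^2$. Hence (1.2)–(1.4) hold for all large $\sigma^2$. The threshold $b=0$ is unique for the same reason as in the linear case.

### A.3 Proof of Theorem 2

Start from any optimal $b$ and $\tilde b$, and keep the notation of Section 2. Neither (2.2) nor (2.3) used uniqueness, and the error in (2.2) does not depend on the thresholds.

Take $\eta$ from Lemma 1. By (2.3) and property 2, $\eta_ig(x_i)\le0$ for all $i$. Summing, and using (2.2) with properties 1 and 3,

$$0\ge\sum_i\eta_i\,g(x_i)=\|v\|^2+\|v\|\,O(\sigma^{-2}).$$

So $v=O(\sigma^{-2})$, and (3.1) follows from (2.1). We also get $g(x)=c+O(\sigma^{-2})$ on $X$ and at the training points. If (2.4) holds, then $c=O(\sigma^{-2})$, which proves (3.2).

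If (2.4) fails, then $a=\tilde\alpha$ as in the proof of Theorem 1. With $t$ as defined there, both $\tilde f(x_i)+t$ and $f(x_i)-t$ lie between $\tilde f(x_i)$ and $f(x_i)$ for every $i$. By the KKT conditions, $\tilde b+t$ is optimal for the linear SVM and $b-t$ is optimal for the Gaussian SVM, with unchanged multipliers. Keep whichever threshold was prescribed and replace the other. This turns $g$ into $g-t$, which vanishes at a training point. Now (2.4) holds, and (3.2) follows as before. □
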